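# A homogeneous Ginibre point process with a fixed number of points in a bounded window

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ginibre point process must be replaced by a finite process before it can be simulated. Each of the usual substitutes gives up one of three properties: a fixed number of points, a bounded support, or a constant intensity. In this paper, we study a determinantal process which has all three, in any bounded Borel window of area $\pi N$. It is obtained by replacing the Gaussian weight with the balanced weight of Bourguignon–Li–Yau and Donaldson. We prove that, at distance $d$ from the complement of the window, each of its correlation functions differs from that of the Ginibre process by $O(e^{-\sigma d})$, for every $\sigma<2\sqrt\pi$, uniformly in $N$ and in the window. For discs, we identify the limiting process at the boundary and show that no exponent larger than $2\sqrt\pi$ is possible.

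## 1. Introduction

The Ginibre point process [11] is the local limit of the eigenvalues of a large matrix with independent complex Gaussian entries. It is determinantal, stationary and isotropic, with intensity $1/\pi$, and it is a standard model for repulsive patterns in the plane. It is also the bulk limit of determinantal Coulomb gases in a smooth, strictly subharmonic external potential [1].

Decreusefond, Flint and Vergne [8] compare three finite versions of this process for the purpose of simulation. The eigenvalue process $\mu^N$ has exactly $N$ points, but they are not confined to a bounded set. The restriction of the Ginibre process to a disc is confined and homogeneous, but its number of points is random. The process $\tilde\mu^N$, which is $\mu^N$ conditioned to lie in the disc of radius $\sqrt N$, is confined and has $N$ points, and it is proved in [8] to converge weakly to the Ginibre process. However, it is not homogeneous: its intensity at the boundary tends to $(\log 2)/\pi$, see [2, (0.7)]. Later work has improved the algorithms and the truncation bounds [9, 14], and has studied other confinements [3]. We ask whether one can have $N$ points, a prescribed window and an exactly constant intensity at the same time, and how close to the Ginibre process the result remains.

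There is exactly one determinantal Coulomb gas with these three properties. This is a probabilistic reading of the existence and uniqueness of balanced metrics, due to Bourguignon, Li and Yau [5] and Donaldson [10]; see also [6] for the general inverse problem of statistical mechanics. The difficulty lies in its local behaviour. Its weight is defined implicitly and depends on $N$, so the universality theorems for a given smooth potential do not apply. Balanced metrics are known to converge smoothly when the prescribed measure is a smooth positive volume form on a compact manifold [13], which excludes a window. For measures such as ours, weak convergence on the macroscopic scale is known [4], which does not give the correlations between neighbouring points.

Our main result, Theorem 4.5, bounds the difference with the Ginibre correlation functions by $Ce^{-\sigma d}$ at distance $d$ from the complement of the window, for every $\sigma<2\sqrt\pi$. The constant depends only on $\sigma$ and on the order of the correlation function. No regularity of the window is needed. In fact, the bound holds for every polynomial ensemble, in any open set on which its intensity equals $1/\pi$, whatever the weight is elsewhere. For the disc, we then find the limiting process at the boundary (Theorem 5.1). It approaches the Ginibre process through a damped oscillation $e^{-2\sqrt\pi d}\cos(2\sqrt\pi d+\mathrm{const})$ of non-zero amplitude (Theorem 5.2). Hence the bound fails for every $\sigma>2\sqrt\pi$. We do not decide the case $\sigma=2\sqrt\pi$.

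Section 2 fixes the notation and recalls the Ward identity. Section 3 defines the process and describes its simulation. Section 4 contains the comparison with the Ginibre process, and Section 5 treats the disc.

## 2. Notations and general results

### 2.1. Polynomial ensembles

Let $A$ be the Lebesgue measure on $\mathbb C$ divided by $\pi$. We write $D(z,r)$ for an open disc, $D_r=D(0,r)$, and $\gamma_z(dw)=e^{-|w-z|^2}A(dw)$, which is a probability measure. With respect to $A$, the Ginibre process has kernel
$$G(z,w)=e^{z\bar w-|z|^2/2-|w|^2/2}.$$
The operator $\partial\bar\partial$ is one quarter of the Laplacian. The letter $c$ denotes absolute constants, while $C$ may depend on the exponent $\sigma$ and on the order $p$ of a correlation function.

Let $N\ge1$, and let $m$ be a measure on $\mathbb C$ with infinite support and finite moments of all orders. The associated *polynomial ensemble* consists of $N$ points with density proportional to $\prod_{i<j}|z_i-z_j|^2$ with respect to $m^{\otimes N}$. The choice $m=\gamma_0$ gives $\mu^N$, and the restriction of $\gamma_0$ to $D_{\sqrt N}$ gives $\tilde\mu^N$.

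Let $\mathcal P_N\subset L^2(m)$ be the space of polynomials of degree less than $N$, and let $k$ be its reproducing kernel. We set
$$\phi(z)=\log k(z,z),\qquad \rho=e^{\phi}m,\qquad K(z,w)=k(z,w)e^{-\phi(z)/2-\phi(w)/2}.$$
The ensemble has intensity measure $\rho$, and it is determinantal with kernel $K$ with respect to $\rho$ (see [12]). The reproducing property gives, for all $z,w\in\mathbb C$ and $P\in\mathcal P_N$,
$$|K(z,w)|\le1,\qquad \int|K(z,w)|^2\rho(dw)=1,\qquad |P(z)|e^{-\phi(z)/2}\le\|P\|_{L^2(m)}.\tag{1}$$

**Definition 1.** A polynomial ensemble is *flat* on an open set $\Omega$ if $\rho$ and $A$ coincide on $\Omega$.

In that case its correlation functions on $\Omega$, with respect to $A$, are $\det(K(z_i,z_j))$. We will measure the distance to the Ginibre process through the smooth function
$$h=\partial\bar\partial\phi-1 .$$

### 2.2. The Ward identity

The following is an integrated form of Ward's equation, whose use for local limits is due to Ameur, Kang and Makarov [2].

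**Proposition 2.1.** *Assume that the ensemble is flat on $D_L$. Let $U(z)=\int\log|z-w|^2\rho(dw)$ and $\psi=\phi-U$. On $D_L$, the function $U-|z|^2$ is harmonic and*
$$\partial\psi(z)=-\int\frac{|K(z,w)|^2}{z-w}\,\rho(dw).\tag{2}$$
*Moreover, $|\nabla\psi(z)|\le6$ at every $z\in D_L$ such that $\rho\le A$ on $D(z,1)$.*

*Proof.* The first claim holds because $\partial\bar\partial U=1$ on $D_L$. Up to a constant factor, $k(z,z)$ is the integral of $\prod_{i<j}|z_i-z_j|^2$ over $z_2,\dots,z_N$, with $z_1=z$. Applying $\partial$ multiplies the integrand by $\sum_{j\ge2}(z-z_j)^{-1}$. By the formula for the second correlation function,
$$\partial[k(z,z)]=\int\frac{k(z,z)k(w,w)-|k(z,w)|^2}{z-w}\,m(dw).$$
Dividing by $k(z,z)$ gives (2). By (1), the region $|w-z|<1$ contributes at most $2$ to the integral in (2), and its complement at most $1$. Finally, $|\nabla\psi|=2|\partial\psi|$. ∎

## 3. The homogeneous Ginibre point process

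### 3.1. Definition and properties

A *window* is a bounded Borel set $W\subset\mathbb C$ such that $A(W)=N$ is a positive integer. Any bounded Borel set of positive area is brought to this form by a homothety.

**Proposition 3.1.** *There is a unique law $\mu_W$ of a polynomial ensemble with intensity measure $1_WA$. Among all processes with $N$ points and this intensity measure, it is the unique minimizer of the relative entropy with respect to $\mu^N$.*

We recall the proof for completeness. The existence argument is that of [5] and [10, Proposition 3], and the entropy identity is a case of that of Csiszár [7].

*Proof.* Let $\mathbf p(z)=(1,z,\dots,z^{N-1})^t$. For a positive definite matrix $Q$, set
$$\Phi(Q)=\int_W\log(\mathbf p^*Q\mathbf p)\,dA-\log\det Q .$$
This function is invariant under scaling, so we may assume $\|Q\|=1$. Then $\mathbf p^*Q\mathbf p\ge|P|^2$ for a polynomial $P$ whose coefficient vector has Euclidean norm one. Such a polynomial can be written $P(z)=\lambda\prod_j\frac{z-y_j}{1+|y_j|}$ with $|\lambda|\ge1$. The integral over $W$ of $\log\frac{|z-y|}{1+|y|}$ is bounded below, uniformly in $y$. Hence $\Phi(Q)+\log\det Q$ is bounded below on $\{\|Q\|=1\}$, and $\Phi$ attains its minimum. At a minimizer,
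$$\int_W\frac{\mathbf p\mathbf p^*}{\mathbf p^*Q\mathbf p}\,dA=Q^{-1}.\tag{3}$$
For $m=(\mathbf p^*Q\mathbf p)^{-1}1_WA$, this says that the entries of $Q^{1/2}\mathbf p$ are orthonormal. Thus $k(z,z)=\mathbf p^*Q\mathbf p$ and $\rho=1_WA$.

Now let $\mu_W$ be any polynomial ensemble with this intensity measure, so that $m=e^{-\phi}1_WA$. On $W^N$, the function $\log(d\mu_W/d\mu^N)$ is a constant plus $\sum_j(|z_j|^2-\phi(z_j))$. It is bounded, and it has the same mean under every $N$-point process $\nu$ with intensity measure $1_WA$. Therefore
$$H(\nu\,|\,\mu^N)=H(\nu\,|\,\mu_W)+H(\mu_W\,|\,\mu^N),$$
which proves both uniqueness statements. ∎

We call $\mu_W$ the *homogeneous Ginibre process* in $W$. For comparison, $\tilde\mu^N$ minimizes the same entropy when only the support $D_{\sqrt N}$ is imposed.

### 3.2. Simulation

The matrix $Q$ has to be computed once for each window. By [10, Proposition 4], the iteration which replaces $Q$ by the inverse of the left-hand side of (3) converges to a solution. We make no claim about its speed.

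Set $\mathbf v=Q^{1/2}\mathbf p/\|Q^{1/2}\mathbf p\|$. Since $\|\mathbf v\|=1$, the algorithm of Hough, Krishnapur, Peres and Virág [12] can be run with uniform proposals, as in [14, Section 3.1].

> **Algorithm 1.** Simulation of $\mu_W$, given $Q$. For $i=1,\dots,N$:
>
> 1. Draw $Z$ uniformly in $W$, and accept it with probability $1-\sum_{j<i}|\mathbf e_j^*\mathbf v(Z)|^2$. Repeat until acceptance, and call the result $X_i$.
> 2. Set $\mathbf w=\mathbf v(X_i)-\sum_{j<i}(\mathbf e_j^*\mathbf v(X_i))\,\mathbf e_j$ and $\mathbf e_i=\mathbf w/\|\mathbf w\|$.
>
> Return $\{X_1,\dots,X_N\}$.

By (3), $\int_W\mathbf v\mathbf v^*dA$ is the identity matrix. A proposal at step $i$ is therefore accepted with probability $(N-i+1)/N$. The mean total number of proposals is at most $N(1+\log N)$, whatever the window.

## 4. Convergence to the Ginibre point process

In this section, the ensembles are arbitrary polynomial ensembles, and no constant depends on $N$ or $m$. We first show that $h$ is small far inside a flat region. We then show that it satisfies a linear equation up to a quadratic error, and we deduce the rate from this equation.

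### 4.1. Convergence without a rate

The next lemma is related to the theorem of Miles and Williamson [15], which concerns radial weights with constant intensity on the whole plane. The passage to the limit in its proof follows [2].

**Lemma 4.1.** *For every $\varepsilon>0$, there is $L$ such that every ensemble which is flat on $D_L$ satisfies $\|h\|_{C^{10}(D_1)}\le\varepsilon$.*

*Proof.* Take ensembles which are flat on $D_{L_n}$, with $L_n\to\infty$. It suffices to find a subsequence along which $h_n\to0$ locally uniformly, with all derivatives.

*Step 1: a limiting kernel.* By Proposition 2.1, after subtracting a constant from $\psi_n$, we have
$$\phi_n=|z|^2+\psi_n+2\operatorname{Re}F_n ,$$
where $F_n$ is holomorphic, $\psi_n(0)=0$, and $\psi_n$ is $6$-Lipschitz on $D_{L_n-1}$. The kernels $k_n(z,w)e^{-F_n(z)-\overline{F_n(w)}}$ are holomorphic in $(z,\bar w)$ and equal $e^{|z|^2+\psi_n(z)}$ on the diagonal. They are locally bounded, by the Cauchy–Schwarz inequality. A subsequence therefore converges, with all derivatives, to a kernel $\tilde k$ on $\mathbb C^2$.

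Along this subsequence, $\psi_n$ converges with all derivatives to a $6$-Lipschitz function $\psi$, and $|K_n|$ converges locally uniformly to a function $\kappa\le1$. We have
$$\int\kappa(z,w)^2A(dw)\le1,\qquad \partial\psi(z)=-\int\frac{\kappa(z,w)^2}{z-w}\,A(dw).\tag{4}$$
The first relation is Fatou's lemma. The second follows from (2), since the region $|w-z|>R$ contributes at most $1/R$, for every $n$. As $h_n=\partial\bar\partial\psi_n$, it remains to prove that $\psi$ is constant.

*Step 2: a gradient bound.* Define the bounded continuous function
$$E(z)=\int(\psi(w)-\psi(z))\,\gamma_z(dw).$$
Fix $z$, and let $t(w)=\kappa(z,w)e^{|w-z|^2/2}$. Then $t^2=|f|^2e^{\psi(z)-\psi}$, where $f(w)=\tilde k(w,z)e^{-w\bar z-\psi(z)}$ is entire and $f(z)=1$. Subharmonicity gives $\int\log|f|\,d\gamma_z\ge0$. Using (4) and $1-t\le-\log t$, we obtain
$$\int\big(\kappa(z,w)-e^{-|w-z|^2/2}\big)^2A(dw)\le 2\int(1-t)\,d\gamma_z\le E(z).\tag{5}$$
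In particular, $E\ge0$.

By symmetry, we may subtract $e^{-|w-z|^2}$ from the numerator in (4). For $0<\delta<1$, the disc $D(z,\delta)$ then contributes at most $2\delta$. Outside this disc, we use the Cauchy–Schwarz inequality, (5), and
$$\int_{|w-z|\ge\delta}\frac{(\kappa(z,w)+e^{-|w-z|^2/2})^2}{|w-z|^2}\,A(dw)\le 8\log(1/\delta)+4 .$$
With $\delta=R^{-2}$, this gives, for every $R\ge4$,
$$|\nabla\psi|\le c\big(R^{-2}+\sqrt{E\log R}\,\big).\tag{6}$$

*Step 3: $E$ vanishes.* Let $M(R)=\int_{D_R}E\,dA$. Take a $(1/R)$-Lipschitz function $\chi$ with values in $[0,1]$, equal to $1$ on $D_{2R}$ and to $0$ outside $D_{3R}$. Then
$$M(R)\le\int\chi E\,dA=-\frac12\iint\big(\chi(z+y)-\chi(z)\big)\big(\psi(z+y)-\psi(z)\big)\,A(dz)\,\gamma_0(dy).$$
The region $|y|>R$ contributes at most $c/R$. For $|y|\le R$, the integrand vanishes unless the segment $[z,z+y]$ lies in the annulus $R\le|\cdot|\le4R$. Hence, by (6) and the Cauchy–Schwarz inequality,
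$$M(R)\le\frac cR+\frac cR\int_{R\le|z|\le4R}|\nabla\psi|\,dA\le\frac cR+c\sqrt{(M(4R)-M(R))\log R}.$$

Suppose that $E\not\equiv0$, and put $M_j=M(4^j)$. For a fixed $c_1$ and all large $j$, we get $0<M_j^2\le c_1j(M_{j+1}-M_j)$. It follows that
$$\frac1{M_j}-\frac1{M_{j+1}}\ge\frac1{M_j+c_1j}.$$
The left-hand side is summable, so $M_j/j$ is unbounded. But if $j$ is large and $M_j\ge20c_1j$, then $M_{j+1}\ge21M_j\ge20c_1(j+1)$. From then on, $M_j$ is multiplied by at least $21$ at each step. This contradicts $M_j\le16^j\sup E$. Thus $E\equiv0$, and (6) shows that $\psi$ is constant. ∎

### 4.2. Comparison with the Gaussian weight

We use a peak function, as in Tian's method [17]. Since nothing is assumed about $m$ outside a disc, we correct it with an explicit solution of the $\bar\partial$-equation instead of Hörmander's estimate.

**Lemma 4.2.** *Let $r\ge2$, and assume that the ensemble is flat on $D(z,r+1)$. Assume that on $D=D(z,r)$ we have $\phi(w)=|w|^2+v(w)+2\operatorname{Re}F(w)$, with $F$ holomorphic and $|v|\le\eta\le1$. Put*
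$$\varepsilon=\eta^2+r^2e^{-(r-1)^2/2},\qquad I=\int_D(v-v(z))\,d\gamma_z .$$
*Then $|I|\le c\varepsilon$. Moreover, $|K(w,z)|\le c\sqrt\varepsilon$ for $w\notin D$, and*
$$\big|K(w,z)-e^{i\operatorname{Im}(F(w)-F(z))}G(w,z)\big|\le c\sqrt\varepsilon\quad\text{for }w\in D .$$

*Proof.* On $D$, we have $|K(w,z)|^2=|f(w)|^2e^{v(z)-v(w)}e^{-|w-z|^2}$, where $f$ is holomorphic and $f(z)=1$. By (1), the inequality $e^x\ge1+x$ and subharmonicity,
$$1\ge\int_D\big(1+\log|f|^2+v(z)-v\big)\,d\gamma_z\ge1-e^{-r^2}-I .$$
Thus $I\ge-e^{-r^2}\ge-\varepsilon$.

Take $\chi\in C_c^\infty(D)$ with $0\le\chi\le1$, $|\nabla\chi|\le2$, and $\chi=1$ on $D(z,r-1)$. Set
$$u(w)=\chi(w)\exp\big(F(w)-i\operatorname{Im}F(z)+w\bar z-|z|^2/2+v(z)/2\big),$$
so that
$$u(w)e^{-\phi(w)/2}=\chi(w)\,e^{i\operatorname{Im}(F(w)-F(z))}\,G(w,z)\,e^{(v(z)-v(w))/2}.\tag{7}$$
With norms taken in $L^2(m)$, this gives
$$\|u\|^2\le\int_De^{v(z)-v}\,d\gamma_z\le1-I+c\eta^2,\qquad |\bar\partial u|\,e^{-\phi/2}\le\delta:=ce^{-(r-1)^2/2}.$$

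Define
$$S(w)=\int\frac{k(w,y)}{k(y,y)}\,\frac{\bar\partial u(y)}{w-y}\,A(dy).$$
By the Cauchy–Pompeiu formula,
$$P(w):=u(w)-S(w)=\int\frac{1-k(w,y)/k(y,y)}{w-y}\,\bar\partial u(y)\,A(dy).$$
The numerator is an element of $\mathcal P_N$ which vanishes at $w=y$, so $P\in\mathcal P_N$. Splitting the integral defining $S$ at $|w-y|=1$, we get
$$|S(w)|e^{-\phi(w)/2}\le2\delta\,1_{D(z,r+1)}(w)+\delta\int_D|K(w,y)|\,A(dy).$$
By (1) and Minkowski's inequality, the right-hand side is at most $cr^2\delta\le c\varepsilon$, both uniformly and in $L^2(\rho)$. Hence $\|P\|^2\le1-I+c\varepsilon$.

The polynomial $e_z=k(\cdot,z)e^{-\phi(z)/2}$ has norm one, and $\langle P,e_z\rangle=P(z)e^{-\phi(z)/2}=1+O(\varepsilon)$. Therefore
$$0\le\|P-e_z\|^2\le-I+c\varepsilon .$$
Together with $I\ge-\varepsilon$, this yields $|I|\le c\varepsilon$ and $\|P-e_z\|\le c\sqrt\varepsilon$. The last inequality in (1) now shows that $K(w,z)=u(w)e^{-\phi(w)/2}+O(\sqrt\varepsilon)$ for all $w\in\mathbb C$. We conclude by (7). ∎

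### 4.3. Rate of convergence

**Lemma 4.3.** *Let $0<\sigma<2\sqrt\pi$. There is $t_0>0$ with the following property. If $t\ge t_0$, $R=t/\sigma$, the ensemble is flat on $D_{R+1}$, and $|h|\le e^{-2t}$ on $D_R$, then $|h(0)|\le e^{-3t}$.*

*Proof.* Convolutions and Fourier transforms are taken with respect to $A$. By Green's formula, the mean of a smooth function $v$ on the circle $\partial D(z,s)$ equals
$$v(z)+\int_{D_s}\partial\bar\partial v(z+w)\log\frac{s^2}{|w|^2}\,A(dw).\tag{8}$$
We therefore introduce
$$\Lambda(w)=\int_{|w|}^\infty\log\frac{s^2}{|w|^2}\;2se^{-s^2}\,ds,\qquad g=\Lambda*(h1_{D_R}).$$
The function $\Lambda$ is a probability density, so $|g|\le e^{-2t}$ everywhere.

Let $r=4\sqrt t$ and $|z|\le R-r$. Solve $\partial\bar\partial v=h$ in $D(z,r)$ with zero boundary values. The maximum principle gives $|v|\le r^2e^{-2t}$, and $\phi(w)-|w|^2-v(w)$ is harmonic. Lemma 4.2 thus applies with $\varepsilon\le ct^2e^{-4t}$. By (8), $|g(z)-I|\le e^{-2t}\int_r^\infty2s^3e^{-s^2}ds$. Consequently,
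$$|g|\le ct^2e^{-4t}\quad\text{on }D_{R-r}.\tag{9}$$

We now invert the convolution. Applying (8) to a plane wave gives $\hat\Lambda(\xi)=(1-e^{-x})/x$, where $x=(\xi_1^2+\xi_2^2)/4$. Since $x/(1-e^{-x})=x+x/(e^x-1)$, we have, in the sense of distributions,
$$h1_{D_R}=-\partial\bar\partial g+J*g,\qquad \hat J(\xi)=\frac x{e^x-1}.\tag{10}$$

The poles of $x/(e^x-1)$ are the non-zero multiples of $2\pi i$. If we replace $\xi_1$ by $\xi_1+iy$ with $y\ge0$, then $4x$ becomes $\xi_1^2+\xi_2^2-y^2+2iy\xi_1$. A pole can be reached only if $|\xi_1|\le y$ and $2y|\xi_1|\ge8\pi$, which forces $y\ge2\sqrt\pi$. Fix $\sigma'\in(\sigma,2\sqrt\pi)$. We may shift the contour to $y=\sigma'$ in the inversion formula, since the integrand has Gaussian decay. As $J$ is radial, this gives $|J(w)|\le Ce^{-\sigma'|w|}$. With (9), we obtain on $D_1$
$$|J*g|\le C\big(t^2e^{-4t}+te^{-2t-\sigma'(R-r)}\big)=o(e^{-3t}).$$

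Finally, fix $\theta\in C_c^\infty(D_1)$ with integral one and vanishing moments of orders $1$ to $9$. Let $\theta_s=s^{-2}\theta(\cdot/s)$ with $s=e^{-t/3}$. For large $t$, Lemma 4.1 gives $\|h\|_{C^{10}(D_1)}\le1$. By Taylor's formula, (10) and (9),
$$h(0)=\int\theta_sh\,dA+O(s^{10})=O(s^{-2}t^2e^{-4t})+o(e^{-3t})+O(s^{10})=o(e^{-3t}),$$
uniformly over the ensembles considered. ∎

**Proposition 4.4.** *Let $0<\sigma<2\sqrt\pi$. There are constants $C$ and $L_0$ such that, if $L\ge L_0$ and the ensemble is flat on $D(z,L)$, then $|h(z)|\le Ce^{-\sigma L}$.*

*Proof.* Let $\eta(L)$ be the supremum of $|h(z)|$ over all ensembles which are flat on $D(z,L)$. By translation, it does not depend on $z$. It is non-increasing, and it tends to zero by Lemma 4.1. Choose $L_1\ge1$ with $\eta(L_1)\le e^{-3t_0}$. We claim that
$$\eta(L_1+2t/\sigma)\le e^{-2t}\qquad\text{for all }t\ge t_0 .$$
This is clear for $t_0\le t\le3t_0/2$. Assume that it holds for $t$. An ensemble which is flat on $D_{L_1+3t/\sigma}$ then satisfies $|h|\le e^{-2t}$ on $D_{t/\sigma}$, and so $|h(0)|\le e^{-3t}$ by Lemma 4.3. This is the claim for $3t/2$, and the result follows by induction. ∎

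**Theorem 4.5.** *For every $0<\sigma<2\sqrt\pi$ and $p\ge1$, there is a constant $C=C(\sigma,p)$ with the following property. If a polynomial ensemble is flat on $\Omega$, and $z_1,\dots,z_p$ are at distance at least $d>0$ from $\mathbb C\setminus\Omega$, then*
$$\big|\det(K(z_i,z_j))_{i,j\le p}-\det(G(z_i,z_j))_{i,j\le p}\big|\le Ce^{-\sigma d}.\tag{11}$$
*In particular, this holds for $\mu_W$, for every window $W$, with $\Omega$ the interior of $W$.*

*Proof.* Both determinants lie in $[0,1]$, so we may assume that $d$ is large. All entries have modulus at most one. It therefore suffices to compare the products of $K$ and of $G$ along a cycle $y_1,\dots,y_n,y_1$ formed by $n\le p$ of the points.

Let $r=4\sqrt d$ and $\sigma'\in(\sigma,2\sqrt\pi)$. By Proposition 4.4, $|h|\le Ce^{-\sigma'(d-(p+1)r)}$ on $D(y_1,(p+1)r)$. Solving the Dirichlet problem on this disc gives $\phi(w)=|w|^2+v(w)+2\operatorname{Re}F(w)$ with $|v|\le Ce^{-\sigma d}$. Lemma 4.2 applies, with this same $F$, at every centre in $D(y_1,pr)$. Since $\sigma<4$, we have $\sqrt\varepsilon\le Ce^{-\sigma d}$.

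If all the steps of the cycle are shorter than $r$, the phases of Lemma 4.2 cancel along the cycle, and the two products differ by at most $Ce^{-\sigma d}$. Otherwise, we label the cycle so that $|y_2-y_1|\ge r$. Then $K(y_2,y_1)$ and $G(y_2,y_1)$ are both $O(e^{-\sigma d})$, and so are both products. ∎

**Remark.** The correlation functions of $\mu_W$ are bounded by one. Hence $\mu_{W_n}$ converges weakly to the Ginibre process for every sequence of windows such that $\operatorname{dist}(0,\mathbb C\setminus W_n)\to\infty$.

## 5. Homogeneous Ginibre process on a disc

### 5.1. The limit at the boundary

Let $\varphi(x)=\sqrt{2/\pi}\,e^{-2x^2}$ be the density of $\mathcal N(0,1/4)$, and write $Tf=\varphi*f$. Functions on $[0,\infty)$ are extended by zero to the negative axis. If $f$ grows at most exponentially, then $Tf$ extends to an entire function.

**Theorem 5.1.** *There is a unique continuous function $a:[0,\infty)\to(0,\infty)$ which tends to $1$ at infinity and satisfies*
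$$a(x)\,Ta(x)=1,\qquad x\ge0 .\tag{12}$$
*It satisfies $a(x)=1+O(e^{-\sigma x})$ for every $\sigma<2\sqrt\pi$. As $N\to\infty$, the correlation functions of the homogeneous Ginibre process in $D(\sqrt N,\sqrt N)$ converge, locally uniformly on the half-plane $\{\operatorname{Re}z>0\}$, to those given by the kernel*
$$K_\infty(z,w)=\sqrt{a(\operatorname{Re}z)\,a(\operatorname{Re}w)}\;Ta\Big(\frac{z+\bar w}2\Big)\,G(z,w).$$

*Proof.* *Step 1: subsequential limits.* We work in $W=D_{\sqrt N}$ and translate at the end. The law $\mu_W$ determines $m$ up to a constant factor, so $m$ is rotation invariant by Proposition 3.1. Write
$$m=\alpha(|z|)\,\gamma_0(dz),\qquad k(z,w)=\sum_j\beta_j\frac{(z\bar w)^j}{j!},$$
where $\alpha(s)=0$ for $s>\sqrt N$ and $\beta_j=0$ for $j\ge N$. Let $\Gamma_n$ be a gamma variable of shape $n$, and $\Pi_s$ a Poisson variable of mean $s^2$. The normalization of the monomials and the flatness of the ensemble read
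$$\frac1{\beta_j}=\mathbb E\,\alpha\big(\sqrt{\Gamma_{j+1}}\big)\quad(j<N),\qquad \frac1{\alpha(s)}=\mathbb E\,\beta_{\Pi_s}\quad(s\le\sqrt N).\tag{13}$$

On $W$, the function $U-|z|^2$ is constant, and $\log\alpha(|z|)=|z|^2-\phi(z)$. Since $\rho\le A$ everywhere, Proposition 2.1 shows that $\log\alpha$ is $6$-Lipschitz on $[0,\sqrt N]$. We normalize $m$ by $\alpha(\sqrt N)=1$. Every subsequence then has a further subsequence along which $\alpha(\sqrt N-x)$ converges, locally uniformly in $x\ge0$, to a function $a$ with $|\log a(x)|\le6x$.

The variables $\sqrt{\Gamma_n}-\sqrt n$ and $\sqrt{\Pi_s}-s$ converge in law to $\mathcal N(0,1/4)$ as $n,s\to\infty$. By Chernoff's bound, each of their tails at level $y$ is at most $e^{-y^2}$. Since $\mathbb P(\Gamma_n\le n)\ge1/2$, the first equation in (13) gives $\beta_j\le ce^{6(\sqrt N-\sqrt j)}$. These bounds give uniform integrability in both equations of (13). The first yields $\beta_j\to1/Ta(y)$ whenever $j<N$ and $\sqrt N-\sqrt j\to y$. The second then yields
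$$a\,T\tilde a=1\ \text{ on }[0,\infty),\qquad\text{where }\tilde a=1_{[0,\infty)}/Ta .$$

*Step 2: equation (12).* We have $h=-\partial\bar\partial\log\alpha(|z|)$. Passing to the limit in Proposition 4.4, in the sense of distributions, gives $(\log a)''(x)=O(e^{-\sigma x})$. Thus
$$\log a(x)=\lambda_0+\lambda_1x+O(e^{-\sigma x})$$
for some real $\lambda_0,\lambda_1$. The ratio $\vartheta=\tilde a/a$ is then equivalent to $e^{-\lambda_1^2/8}a^{-2}$ at infinity, so it has a limit in $[0,\infty]$. It follows that $\vartheta$ attains its maximum or its minimum on $[0,\infty)$.

On the other hand, $\vartheta=T(\vartheta a)/Ta$, so each value of $\vartheta$ is an average of $\vartheta$ against a positive density. Hence $\vartheta$ is constant, and $\lambda_1=0$. Multiplying $m$ by a constant $\lambda$ changes $(a,\tilde a)$ into $(\lambda a,\tilde a/\lambda)$ and leaves $K$ unchanged. We may therefore assume that $\tilde a=a$. This gives (12), and then $a=1+O(e^{-\sigma x})$.

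*Step 3: uniqueness.* Let $a_1\neq a_2$ be two solutions, and now put $\vartheta=a_1/a_2$. This function is not constant and tends to $1$. From $1/\vartheta=T(\vartheta a_2)/Ta_2$ we get $1/\vartheta(x)<\sup\vartheta$ for every $x$. By symmetry, $\vartheta(x)<\sup(1/\vartheta)$ for every $x$. But the larger of these two suprema exceeds $1$, so it is attained. This is a contradiction.

*Step 4: the kernel.* Write $z'=z-\sqrt N$ and $w'=w-\sqrt N$. The function $\Psi_N(z,w)=k(z',w')e^{-z'\bar w'}$ is holomorphic in $(z,\bar w)$, and
$$|\Psi_N(z,w)|^2\le\Psi_N(z,z)\,\Psi_N(w,w)\,e^{|z-w|^2}.$$
Along our subsequence, $\Psi_N(z,z)=1/\alpha(|z'|)$ converges to $Ta(\operatorname{Re}z)$, locally uniformly on the half-plane. A function holomorphic in $(z,\bar w)$ is determined by its diagonal, so Montel's theorem gives $\Psi_N(z,w)\to Ta((z+\bar w)/2)$. Now
$$K(z',w')=\frac{\Psi_N(z,w)}{\sqrt{\Psi_N(z,z)\Psi_N(w,w)}}\;G(z',w'),$$
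and replacing $G(z',w')$ by $G(z,w)$ does not change the determinants. By Step 3, the limit does not depend on the subsequence. ∎

### 5.2. Optimality of the exponent

**Theorem 5.2.** *Let $\zeta=2\sqrt\pi\,(1+i)$. We have $a(0)=\max a=\sqrt e$, and there is a complex number $B\neq0$ such that*
$$a(x)=1+\operatorname{Re}(Be^{-\zeta x})+O(e^{-6x}),\qquad x\to\infty .\tag{14}$$
*Consequently, for $\sigma>2\sqrt\pi$, no constant $C$ makes (11) true with $p=2$ for the homogeneous Ginibre processes in all the discs $D_{\sqrt N}$.*

*Proof.* *Step 1: the value at the boundary.* By (12),
$$-(\log a)'(x)=4\int_0^\infty(y-x)\,a(x)a(y)\varphi(y-x)\,dy .$$
We integrate over $x\in[0,L]$. The part where $y\le L$ vanishes by antisymmetry, so
$$\log\frac{a(0)}{a(L)}=4\int_0^L\!\!\int_L^\infty(y-x)\,a(x)a(y)\varphi(y-x)\,dy\,dx\ge0 .$$
As $L\to\infty$, the right-hand side tends to $4\int_0^\infty s^2\varphi(s)\,ds=1/2$. Thus $a\le a(0)=\sqrt e$.

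*Step 2: the expansion.* For $x\ge0$, put
$$b=a-1,\qquad q=b^2/a,\qquad \tau(x)=\int_x^\infty\varphi .$$
Equation (12) becomes
$$b/a+Tb=\tau\quad\text{on }[0,\infty).\tag{15}$$
The function $f=b+Tb$, defined on $\mathbb R$, therefore satisfies, for $x>0$,
$$f(x)=q(x)+\tau(x),\qquad f(-x)=Ta(-x)-\tau(x).\tag{16}$$
Since $7/2<2\sqrt\pi$, we have $q=O(e^{-7x})$. So $f(x)e^{6x}$ is bounded and integrable.

Write $\hat f(s)=\int f(x)e^{sx}dx$. On the imaginary axis, $\hat b=\hat f/(1+e^{s^2/8})$. Hence $b=f-V*f$, where
$$V(x)=\frac1{2\pi i}\int_{i\mathbb R}\frac{e^{s^2/8}}{1+e^{s^2/8}}\,e^{-sx}\,ds .$$
The only poles in the strip $0\le\operatorname{Re}s\le6$ are $\zeta$ and $\bar\zeta$, because the next ones have real part $2\sqrt{3\pi}>6$. Shifting the contour gives $V(x)=-\operatorname{Re}(8e^{-\zeta x}/\zeta)+O(e^{-6x})$, uniformly in $x\in\mathbb R$. This proves (14) with $B=8\hat f(\zeta)/\zeta$.

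*Step 3: a lower bound on the amplitude.* Integration by parts gives $\int_0^\infty\tau(x)(e^{sx}-e^{-sx})\,dx=(e^{s^2/8}-1)/s$. Since $e^{\zeta^2/8}=-1$, (16) yields
$$\hat f(\zeta)=-\frac2\zeta+\int_0^\infty q(x)e^{\zeta x}dx+\int_0^\infty a(y)\varphi(y)\int_0^\infty e^{-2x^2-(\zeta+4y)x}\,dx\,dy .$$
If $|\arg s|\le\pi/4$, rotating the path of integration to the ray $\arg x=-\arg s$ shows that $|\int_0^\infty e^{-2x^2-sx}dx|\le1/|s|$. The last term is thus at most $Ta(0)/|\zeta|=e^{-1/2}/|\zeta|$ in modulus. Setting $\omega(x)=e^{2\sqrt\pi x}$, we obtain
$$|\zeta\hat f(\zeta)|\ge2-e^{-1/2}-\sqrt{8\pi}\,Y,\qquad Y=\int_0^\infty q\,\omega<\infty .\tag{17}$$

*Step 4: a bound on $Y$.* In this step, integrals are over $[0,\infty)$. Step 1 gives $\int b^2\omega\le\sqrt e\,Y$. Multiplying (15) by $b\omega$ gives
$$Y+\int b\,(Tb)\,\omega=\int b\tau\omega .$$
The operator $\omega^{1/2}T\omega^{-1/2}$ is a convolution on $\mathbb R$, and the real part of its symbol is $e^{(\pi-\xi^2)/8}\cos(\sqrt\pi\xi/4)$. This can be negative only if $\sqrt\pi|\xi|/4=\pi/2+\delta$ with $\delta>0$. It is then at least
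$$-e^{-3\pi/8}\,\delta e^{-2\delta}\ge-\frac{e^{-3\pi/8}}{2e}>-0.06 .$$
Since $0.06\sqrt e<0.1$, Plancherel's theorem gives
$$0.9\,Y\le\int b\tau\omega .\tag{18}$$

We compare $\tau$ with $\tau_0=e^{-2x^2}/(2\omega)$. By Step 1, $Tb(0)=e^{-1/2}-1/2$, so
$$\int b\tau_0\omega=\sqrt{\pi/8}\,\big(e^{-1/2}-\tfrac12\big)<0.067 .$$
We next bound the three terms of $\int(\tau-\tau_0)^2\omega$.

- The hazard rate $\varphi/\tau$ of the normal law is convex [16], so it lies above its tangent at $0$. This gives $\tau(x)\le\frac12\exp(-2\sqrt{2/\pi}\,x-4x^2/\pi)$. Hence $\tau^2\omega\le\frac14e^{c_1x-c_2x^2}$ with $c_1=0.354$ and $c_2=8/\pi$. Completing the square,
$$\int\tau^2\omega\le\frac14\,e^{c_1^2/(4c_2)}\Big(\frac12\sqrt{\frac\pi{c_2}}+\frac{c_1}{2c_2}\Big)<0.1582 .$$
- Since $\tau'=-\varphi$, we have $2\int\tau\tau_0\omega=\frac18\sqrt{\pi/2}>0.1566$.
- Since $4x^2\ge2x-\frac14$, we have $\int\tau_0^2\omega\le e^{1/4}/(8+8\sqrt\pi)<0.0579$.

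Therefore $\int(\tau-\tau_0)^2\omega<0.06$. By (18) and the Cauchy–Schwarz inequality,
$$0.9\,Y\le\sqrt{0.1\,Y}+0.067,$$
which forces $Y<0.26$. Inequality (17) now gives $|\zeta\hat f(\zeta)|>2-0.607-1.304>0$. Thus $B\ne0$.

*Step 5: the second correlation function.* For real $x>1$, Theorem 5.1 and (14) give
$$|K_\infty(x-1,x+1)|^2-|G(x-1,x+1)|^2=e^{-4}\Big(\frac{a(x-1)a(x+1)}{a(x)^2}-1\Big),$$
and the right-hand side equals
$$2e^{-4}\operatorname{Re}\big(B(\cosh\zeta-1)e^{-\zeta x}\big)+O(e^{-6x}).$$
As $B(\cosh\zeta-1)\neq0$, this is not $O(e^{-\sigma x})$ for any $\sigma>2\sqrt\pi$. If (11) held for all discs with such a $\sigma$, we could apply it at these two points with $d=x-1$ and let $N\to\infty$, which would give a contradiction. ∎

## References

1. Y. Ameur, H. Hedenmalm and N. Makarov, *Fluctuations of eigenvalues of random normal matrices*, Duke Math. J. 159 (2011).
2. Y. Ameur, N.-G. Kang and N. Makarov, *Rescaling Ward identities in the random normal matrix model*, arXiv:1410.4132.
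3. Y. Ameur, N.-G. Kang and S.-M. Seo, *On boundary confinements for the Coulomb gas*, arXiv:1909.12403.
4. R. Berman, S. Boucksom, V. Guedj and A. Zeriahi, *A variational approach to complex Monge–Ampère equations*, Publ. Math. IHÉS 117 (2013).
5. J.-P. Bourguignon, P. Li and S.-T. Yau, *Upper bound for the first eigenvalue of algebraic submanifolds*, Comment. Math. Helv. 69 (1994).
6. J. T. Chayes, L. Chayes and E. H. Lieb, *The inverse problem in classical statistical mechanics*, Comm. Math. Phys. 93 (1984).
7. I. Csiszár, *I-divergence geometry of probability distributions and minimization problems*, Ann. Probab. 3 (1975).
8. L. Decreusefond, I. Flint and A. Vergne, *Efficient simulation of the Ginibre point process*, arXiv:1310.0800.
9. L. Decreusefond and G. Moroz, *Optimal transport between determinantal point processes and application to fast simulation*, arXiv:2011.00822.
10. S. K. Donaldson, *Some numerical results in complex differential geometry*, arXiv:math/0512625.
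11. J. Ginibre, *Statistical ensembles of complex, quaternion, and real matrices*, J. Math. Phys. 6 (1965).
12. J. B. Hough, M. Krishnapur, Y. Peres and B. Virág, *Determinantal processes and independence*, Probab. Surv. 3 (2006).
13. J. Keller, *Ricci iterations on Kähler classes*, J. Inst. Math. Jussieu 8 (2009).
14. F. Lavancier and E. Rubak, *On simulation of continuous determinantal point processes*, Stat. Comput. 33 (2023); arXiv:2301.11081.
15. J. Miles and J. Williamson, *A characterization of the exponential function*, J. London Math. Soc. (2) 33 (1986).
16. M. R. Sampford, *Some inequalities on Mill's ratio and related functions*, Ann. Math. Statist. 24 (1953).
17. G. Tian, *On a set of polarized Kähler metrics on algebraic manifolds*, J. Differential Geom. 32 (1990).
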